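\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exactly unbiased calibration weighting in voluntary samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibration weights are biased even when the selection probabilities are correct, and with many benchmarks the bias can dominate the standard error. We show that this bias is avoidable. Under independent selection, consider any weighting rule whose weights are at least $L$ times the inverse selection probabilities and whose relative bias $b<1$ is at most $L/2$. There is an exactly unbiased rule with nonnegative weights whose standard error is at most $1/(1-b)$ times as large, for all study variables at once. No condition is placed on the population or on the number of benchmarks, and both constants are sharp. We also construct weights that use selection probabilities only for sampled units, as nonignorable selection requires. They are exactly unbiased and always within a prescribed range. Under leverage and moment conditions, they match a number of benchmarks proportional to the sample size with high probability. This order is optimal. Root-$n$ consistency continues to hold when the selection model is estimated.
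\end{abstract}

\section{Introduction}

A voluntary sample is usually released with a single set of weights, to be used for every study variable. The weights start from the inverse of a propensity score (PS) and are then adjusted to reproduce known population totals. This adjustment is the calibration of Deville and S\"arndal (1992). Building on Qin et al.\ (2002), Kim and Morikawa (2022) used empirical likelihood (EL) to combine calibration with a nonignorable selection model. Wang et al.\ (2023) and Lee et al.\ (2026) consider more flexible selection models in data integration.

Three properties are commonly asked of the final weights. They should match the benchmarks, stay in a reasonable positive range, and introduce no bias of their own. Inverse propensity weights have the last two properties. Range-restricted calibration (Deville and S\"arndal, 1992; Chen et al., 2002) has the first two. Its bias is asymptotically negligible when the number $p$ of benchmarks is fixed, which is the setting of the linearization in Kim and Morikawa (2022). When $p$ grows with the sample size $n$, the bias can be the main source of error. The normal approximations of Chang et al.\ (2015) for generalized EL and of Ai et al.\ (2020) for nonignorable nonresponse require $p^3/n\to0$. See Chauvet and Goga (2022) for survey calibration with growing $p$.

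Exact unbiasedness has a long history. Midzuno (1952) obtained it by changing the design, which is not an option for a voluntary sample. Hartley and Ross (1954) and Mickey (1959) changed the estimator, and sample splitting has been developed further by Sanguiao Sande and Zhang (2021). In randomized experiments, Lei and Ding (2021) correct the leading bias of regression adjustment, and Lu et al.\ (2025) allow $p$ proportional to $n$. These methods do not keep the implied weights positive. Nor do they determine how much precision must be given up to remove the bias of a given weighting method.

We give two main results. The first determines the worst-case cost of unbiasedness. Any rule whose relative bias $b$ is at most half its lower range limit can be replaced by an unbiased nonnegative rule, at the cost of a factor $1/(1-b)$ in standard error. The comparison is with the standard error of the original rule, which can be far smaller than its root mean squared error. The original rule is arbitrary. It may involve EL, raking, trimming, or selection of benchmarks. We know of no earlier result of this kind.

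The second result is an algorithm for voluntary samples, where the propensity score cannot be evaluated outside the sample. It delivers all three properties with $p$ proportional to $n$. It also attains the design-optimal regression variance whenever $p=o(n)$, under the same conditions.

Section 2 gives the setup. Section 3 treats a general weighting rule, and Section 4 presents the algorithm and its variance estimation. Section 5 contains an example, Section 6 allows an estimated PS model, and Section 7 concludes. Proofs are in the Appendix.

\section{Basic setup}

Let $U=\{1,\ldots,N\}$ index a finite population with fixed values $(\bx_i,y_i)$, where $\bx_i\in\mathbb R^p$. Write $\delta_i$ for the selection indicator, $S=\{i:\delta_i=1\}$ for the sample, and $\pi_i=P(\delta_i=1)>0$. The expected sample size is $n=\sum_U\pi_i$. The total $\bT=\sum_U\bx_i$ is known, and the target is $\theta=N^{-1}\sum_Uy_i$.

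All probabilities refer to the selection and to any randomization by the analyst. Nonignorable selection, $\pi_i=\pi(\bx_i,y_i)$, is covered because the $\pi_i$ are arbitrary fixed numbers. Its special feature is that $\pi_i$ can be evaluated only for $i\in S$. The function $\pi$ is taken as known until Section 6.

A \emph{weighting rule} assigns to each sample a vector $\bw=(w_1,\ldots,w_N)'$ with $w_i=0$ for $i\notin S$. It gives the estimator $\hat\theta(\bw)=N^{-1}\sum_Sw_iy_i$. The weights are \emph{calibrated} if
\begin{equation}
\sum_{i\in S}w_i\bx_i=\bT,\label{cal}
\end{equation}
and the rule has \emph{range} $[L,H]$ if, for every sample,
\begin{equation}
L\le\pi_iw_i\le H\qquad(i\in S).\label{range}
\end{equation}
The EL weights of Kim and Morikawa (2022) are of this form, with $w_i=N\hat p_i$. When $n$ is known, their normalization and bias calibration constraints are cases of (\ref{cal}), with $1$ and $\pi_i$ included in $\bx_i$.

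The \emph{relative bias} of a rule is
\[
b=\max_i|E(w_i)-1|=\sup_{\mathbf y\ne\mathbf 0}\frac{|E\{\hat\theta(\bw)\}-\theta|}{N^{-1}\sum_U|y_i|},
\]
and the rule is \emph{unbiased} if $b=0$. In statements about all $\mathbf y\in\mathbb R^N$, the selection mechanism and the rule are held fixed. Note that a small $b$ does not make the bias negligible, since the relative standard error is typically of order $n^{-1/2}$.

\section{Bias removal for a general weighting rule}

There are two obvious ways to remove the bias. Dividing $w_i$ by $E(w_i)$ destroys calibration, and can increase the variance by an unbounded factor. Subtracting the bias leaves the variance unchanged, but requires the unobserved $y_i$. The construction below makes the subtraction possible.

We allow dependent selection, and assume only that for some $\gamma>0$,
\begin{equation}
P(\delta_i=1\mid\delta_j,\ j\ne i)\ge\gamma\pi_i\qquad(i\in U).\label{dep}
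\end{equation}
Independent selection corresponds to $\gamma=1$.

Let $E_i$ denote conditional expectation given $(\delta_j)_{j\ne i}$, and let $\mathbf 1_i$ be the $i$th coordinate vector. For constants $k_1,\ldots,k_N$, put $\bW^0=\bw$ and define
\begin{equation}
\bW^i=(1-s_i)\bW^{i-1}+s_iE_i(\bW^{i-1})-k_i\mathbf 1_i,
\qquad s_i=\frac{k_i}{E_i(W_i^{i-1})},\label{sweep}
\end{equation}
for $i=1,\ldots,N$. The first two terms partially average the rule over $\delta_i$, which can only reduce variability. When $i\notin S$, this averaging puts weight on an unobserved unit. The fraction $s_i$ is chosen so that this weight equals $k_i$, whatever the rest of the sample is. The last term cancels it, and subtracting a constant changes no variance.

\begin{theorem}\label{thm1}
Assume (\ref{dep}), and let $\bw$ be any rule with range $[L,H]$, $L>0$, and relative bias $b$.
\begin{enumerate}
\item[(a)] Suppose that $b<1$ and $2b\le\gamma L$. Take $k_i=E(w_i)-(1-b)$ and $\bw^*=\bW^N/(1-b)$. Then $\bw^*$ is an unbiased weighting rule with range
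\begin{equation}
\left[\frac{L-2b/\gamma}{1-b},\ \frac{H}{1-b}\right].\label{newrange}
\end{equation}
For every convex function $\Psi:\mathbb R^N\to\mathbb R$,
\begin{equation}
E\,\Psi(\bw^*-E\bw^*)\le E\,\Psi\left(\frac{\bw-E\bw}{1-b}\right).\label{cx}
\end{equation}
In particular, for all $\mathbf y\in\mathbb R^N$,
\begin{equation}
E\{\hat\theta(\bw^*)-\theta\}^2\le\frac{\Var\{\hat\theta(\bw)\}}{(1-b)^2}.\label{mse}
\end{equation}
\item[(b)] Whatever the value of $b$, there is an unbiased rule, possibly with negative weights, whose variance is at most $4(\gamma L)^{-2}\Var\{\hat\theta(\bw)\}$ for all $\mathbf y$.
\item[(c)] Part (a) is sharp under independent selection. For every $0<b<1$ and $0<L\le1-b$, there are a design and a rule with these values of $b$ and $L$ for which the following hold. No unbiased rule satisfies (\ref{mse}) for all $\mathbf y$ with a smaller constant. Every unbiased rule that satisfies it with any finite constant has $\pi_iw_i^*=(L-2b)/(1-b)$ for some sampled unit with positive probability. Negative weights are then unavoidable if $2b>L$.
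\end{enumerate}
\end{theorem}

Under independent selection, the hypothesis of part (a) is automatic for any range $[1-\varepsilon,1+\varepsilon]$ with $\varepsilon\le1/3$, because $b\le\varepsilon$. Wider ranges are also covered. For example, a rule with range $[0.3,3]$ and relative bias $0.02$ can be made unbiased with range $[0.26,3.07]$, and no standard error increases by more than $2.1\%$.

Inequality (\ref{cx}) shows that the balance achieved by the original rule is retained. For any seminorm on $\mathbb R^p$, Jensen's inequality gives
\[
E\Big\|\sum_Sw_i^*\bx_i-\bT\Big\|\le\frac{2}{1-b}\,E\Big\|\sum_Sw_i\bx_i-\bT\Big\|.
\]
A benchmark that is always matched by $\bw$ is therefore always matched by $\bw^*$. The bound also covers approximate calibration with $p$ much larger than $n$.

Some condition like (\ref{dep}) is necessary. If exactly one unit is sampled, the ratio estimator has variance zero for its auxiliary variable, while the only unbiased rule is $w_i=\delta_i/\pi_i$.

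Recursion (\ref{sweep}) uses the whole selection distribution. Suppose instead that selection is independent and that only lower bounds $0<\underline\pi_i\le\pi_i$ are known outside the sample. Retain each sampled unit independently with probability $\underline\pi_i/\pi_i$. The retained set $S'$ has the known design $(\underline\pi_i)$, to which Theorem~\ref{thm1} applies. The rule $E\{\bw^*(S')\mid S\}$ is then unbiased and has range (\ref{newrange}). It satisfies (\ref{cx}) with the right side computed under the smaller design.

This transfer loses precision when the lower bounds are crude. Also, direct evaluation of (\ref{sweep}) takes exponential time. The next section addresses both issues for the constraint (\ref{cal}).

\section{Unbiased calibration method}

From now on the $\delta_i$ are independent and $\pi_i<1$. Define
\[
o_i=\frac{1-\pi_i}{\pi_i},\qquad\bz_i=\frac{\bx_i}{\pi_i},\qquad
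\Sigma=\sum_Uo_i\bx_i\bx_i',\qquad G(J)=\sum_{i\in J}(1-\pi_i)\bz_i\bz_i',
\]
and assume that $\Sigma$ is nonsingular. The method uses $(\bx_i,\pi_i)$ for $i\in S$, the total $\bT$, a tolerance $\varepsilon\in(0,1]$, and a known bounded set $\mathcal Z$ containing every $\bz_i$. With a frame and lower bounds on the propensity scores, one may take $\mathcal Z=\{t\bx_i/\underline\pi_i:i\in U,\ 0\le t\le1\}$. The matrix $\Sigma$ need not be known.

\begin{enumerate}
\item Assign the sampled units independently to groups $A$ and $B$ with equal probabilities. Give each an independent time $\tau_i\in[0,1/2]$ with distribution function $(2o_i+1)t/(o_i+t)$.
\item For $0\le t\le1/2$, let
\begin{equation}
\bR(t)=\sum_{j\in B:\,\tau_j\le t}(o_j+t)\bx_j-t\Big(\bT-\sum_{i\in A}\bx_i\Big).\label{R}
\end{equation}
\item Start with $u_i(0)=0$ for $i\in A$. Freeze $u_i$ at its current value the first time that $|u_i|\ge\varepsilon/2$. Let $A_t$ contain the units not frozen strictly before $t$, and put $G_t=G(A_t)$. For $i\in A_t$, update by
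\begin{equation}
du_i(t)=-\bz_i'G_t^{-1}\,d\bR(t),\label{update}
\end{equation}
as long as
\begin{equation}
G_t\text{ is nonsingular and }\ \sup_{\bz\in\mathcal Z}\bz'G_t^{-1}\bz\le\varepsilon/2.\label{guard}
\end{equation}
Once (\ref{guard}) fails, make no further updates.
\item Repeat Steps 2 and 3 with $A$ and $B$ interchanged. The final weights are
\begin{equation}
w_i=\pi_i^{-1}+o_iu_i(1/2)\qquad(i\in S).\label{final}
\end{equation}
\end{enumerate}

The paths are linear between arrivals and freezing times, and each run has at most $|S|$ such events. Thus no time discretization is needed. The number of arithmetic operations is polynomial in $N$ and $p$ for the choice of $\mathcal Z$ above.

The times are chosen so that $\bR(t)$ is a martingale given $A$, although it involves no propensity score from outside the sample. Each group absorbs the calibration error of the other, and passes the remaining work to its unfrozen units. The sequential estimate in (\ref{R}) is in the spirit of Raj (1956). Without freezing and stopping, the method is a split-sample regression estimator of the type in Mickey (1959). Freezing the coordinates of a martingale near the boundary of a cube is the device of Deville and Till\'e (2004) and Lovett and Meka (2015). Their walks are driven by artificial randomness, whereas this one is driven by the sampling error.

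The behavior of the weights depends on the leverage
\[
h=\sup_{\bz\in\mathcal Z}\bz'\Sigma^{-1}\bz\ \ge\ p/n.
\]
We have $h\asymp p/n$ if $\pi_i$ and $\underline\pi_i$ are of order $n/N$, the $\pi_i$ are bounded away from one, and the population leverages of $\bx_i$ are $O(p/N)$. For the strongest conclusion we assume that, for some $\kappa>0$,
\begin{equation}
\sum_U\pi_i\min\{(\bz_i'\lambda)^2,\,n^{-1}\}\ge\kappa\qquad\text{whenever }\lambda'\Sigma\lambda=1.\label{sb}
\end{equation}
The fourth moment bound $n\sum_U\pi_i(\bz_i'\lambda)^4\le K$ for such $\lambda$ implies (\ref{sb}) with $\kappa=1/(1+K)$. This follows from $\min(v,1)\ge v/(1+v)$ and the Cauchy--Schwarz inequality.

For a study variable $\mathbf y$, put
\[
\beta=\Sigma^{-1}\sum_Uo_i\bx_iy_i,\qquad e_i=y_i-\bx_i'\beta,\qquad V=\sum_Uo_ie_i^2.
\]
Then $V/N^2$ is the variance of the design-optimal regression estimator (Rao, 1994) with its coefficient known.

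\begin{theorem}\label{thm2}
Let $\hat\theta$ be computed from the weights (\ref{final}).
\begin{enumerate}
\item[(a)] The weights are exactly unbiased. In every sample, $|\pi_iw_i-1|\le\varepsilon$ and $w_i\ge1$ for all $i\in S$.
\item[(b)] Suppose that $\pi_i\le1-\rho$ for all $i$ and that $h\le c\varepsilon^2$. The weights satisfy (\ref{cal}) exactly on an event $\mathcal G$ of probability at least $1-\eta$, where
\[
\eta=\begin{cases}Cn\exp(-c\varepsilon^2/h)&\text{with no further condition},\\
C\exp(-c\varepsilon\sqrt n)&\text{under (\ref{sb})}.\end{cases}
\]
\item[(c)] In either case of (b), for every $\mathbf y$ there is a random variable $D$ with $E(D^2)\le C\varepsilon^{-2}hV$ such that, on $\mathcal G$,
\begin{equation}
N(\hat\theta-\theta)=\sum_U\Big(\frac{\delta_i}{\pi_i}-1\Big)e_i+D.\label{lin}
\end{equation}
Moreover,
\begin{equation}
N\Var(\hat\theta)^{1/2}\le(1+C\varepsilon^{-1}h^{1/2})V^{1/2}+Cn\eta^{1/4}\max_i\frac{|y_i|}{\pi_i}.\label{var}
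\end{equation}
\end{enumerate}
The positive constants $c$ and $C$ depend only on $\rho$, and also on $\kappa$ when (\ref{sb}) is used.
\end{theorem}

Suppose that $h\asymp p/n$ and (\ref{sb}) holds. Then $p$ may be a constant multiple of $\varepsilon^2n$. For fixed $\varepsilon$, bounded $y_i$ and $\pi_i\asymp n/N$, the estimator is unbiased with variance $O(n^{-1})$ throughout this range. The first probability bound in (b) concerns the easier regime in which freezing is unlikely to occur at all. The second allows a positive fraction of the units to freeze.

No method, biased or not, can improve the order $\varepsilon^2n$.

\begin{proposition}\label{prop1}
Suppose that $\pi_i\le1-\rho$ for all $i$ and $h\le1$. For $t>0$, the probability that there exist calibrated weights with $\sum_S(\pi_iw_i-1)^2\le tp$ is at most $12/p+8t/\rho$.
\end{proposition}

Weights with range $[1-\varepsilon,1+\varepsilon]$ have $\sum_S(\pi_iw_i-1)^2\le\varepsilon^2|S|$. Hence, if $p\to\infty$ and $p/(\varepsilon^2n)\to\infty$, calibration in this range is infeasible with probability tending to one.

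A logarithmic loss without (\ref{sb}) is also unavoidable. With $p$ equal post-strata and constant $\pi_i\le1/2$, the strata are independently empty with probability at least $e^{-2n/p}$. Calibration therefore fails with probability tending to one if $pe^{-2n/p}\to\infty$.

We now turn to variance estimation. Let $\hat\beta(t)=G_t^{-1}\sum_{A_t}o_iy_i\bz_i$ while (\ref{guard}) holds, and $\hat\beta(t)=\mathbf 0$ afterwards. Put $\hat\beta_{(j)}=\hat\beta(\tau_j)$ for $j\in B$, and define $\hat\beta_{(j)}$ for $j\in A$ from the second run. Consider
\[
\hat V_+=2\sum_S(o_j+\tau_j)^2(y_j-\bx_j'\hat\beta_{(j)})^2,\qquad
\hat V=\min_{\lambda}\sum_S\frac{1-\pi_i}{\pi_i^2}(y_i-\bx_i'\lambda)^2.
\]

\begin{proposition}\label{prop2}
For every $p$, $E(\hat V_+)\ge N^2\Var(\hat\theta)$. Suppose further that the conditions of Theorem~\ref{thm2}(b) hold along a sequence of populations, with $\rho$, $\varepsilon$ and (if used) $\kappa$ fixed. If $h\to0$, $\eta\to0$ and $\max_ie_i^2/(\pi_i^2V)\to0$, then $N(\hat\theta-\theta)/\hat V^{1/2}$ converges in distribution to the standard normal.
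\end{proposition}

\section{An illustrative example}

Let $\pi_i=\pi\le1/2$ and $\bx_i=(1,\mathbf v_i')'$. Half of the population has $\mathbf v_i=\mathbf 0$, and the other half is divided equally among the points of $\{-1,1\}^{p-1}$. Let $y_i$ indicate membership in the first half, so that $\theta=1/2$. With $\mathcal Z=\{\bz_i:i\in U\}$,
\[
h=\frac{2p-1}{n(1-\pi)}\le\frac{4p}{n}.
\]
The fourth moment bound following (\ref{sb}) holds with an absolute constant.

The usual regression weights have $g_i=\pi w_i=\lambda_0+\lambda'\mathbf v_i$. Calibration gives $\sum_Sg_i=n$ and $\sum_Sg_i\mathbf v_i=\mathbf 0$, and hence $\sum_Sg_i^2=n\lambda_0$. It follows that
\[
\lambda_0=1+\frac1n\sum_S(g_i-1)^2+\frac{n-|S|}{n},\qquad
\hat\theta_{\rm reg}=\lambda_0\Big\{\frac12+O_p(n^{-1/2})\Big\}.
\]
By Proposition~\ref{prop1}, the sum of squares is at least of order $p$ in probability. Thus $\hat\theta_{\rm reg}$ is not root-$n$ consistent when $p/\sqrt n\to\infty$, and it is inconsistent when $p/n$ is a small positive constant.

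In the latter case the weights (\ref{final}) match the same totals, except with probability at most $C\exp(-c\varepsilon\sqrt n)$. They give an exactly unbiased estimator with variance $O(n^{-1})$.

\section{Extension to an estimated PS model}

Suppose that $\pi_i=\pi_i(\phi_0)$, where $\pi_i(\phi)=\pi(\bx_i,y_i;\phi)$ and $\phi\in\mathbb R^q$ has fixed dimension. Consider a sequence of populations with $n\to\infty$, under the following conditions.
\begin{enumerate}
\item[(C1)] On a fixed neighborhood of $\phi_0$, the functions $\log\pi_i(\phi)$ are uniformly Lipschitz and $\bx_i/\pi_i(\phi)\in\mathcal Z$.
\item[(C2)] At $\phi_0$, $\pi_i\le1-\rho$ and (\ref{sb}) hold, with $\rho$, $\kappa$ and $\varepsilon$ fixed. Also, $h$ is below a sufficiently small constant depending on these three numbers.
\item[(C3)] An estimator with $\hat\phi-\phi_0=O_p(n^{-1/2})$ is available.
\end{enumerate}
Condition (C3) requires the selection model to be identified. The estimator may come from a fixed number of instrumental equations, as in Section 3 of Kim and Morikawa (2022).

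We use Le Cam's discretization device (van der Vaart, 1998, Section 5.7). For nonrandom $d_n\in[n^{-1/2},1]$, round $\hat\phi$ to a nearest point $\tilde\phi$ of the lattice $d_nn^{-1/2}\mathbb Z^q$. Let $\tilde\theta$ be the estimator of Section 4 computed with $\pi_i(\tilde\phi)$. The quantities $e_i$, $V$ and $h$ still refer to $\phi_0$.

\begin{theorem}\label{thm3}
Under (C1)--(C3), the weights are exactly calibrated with probability tending to one, and
\begin{equation}
N(\tilde\theta-\theta)=\sum_U\Big\{\frac{\delta_i}{\pi_i(\hat\phi)}-1\Big\}e_i
+O_p\big\{(d_n+d_n^{-q}h^{1/2})V^{1/2}\big\}.\label{est}
\end{equation}
The sum on the right is $O_p(V^{1/2})$.
\end{theorem}

With $d_n=1$, the error is $O_p(V^{1/2}/N)$ even when $p$ is proportional to $n$. If $h\to0$, the choice $d_n\asymp h^{1/(2q+2)}$ makes the remainder negligible. The leading term is then the error of the ordinary PS estimator for the fixed variable $e_i$. Its linearization involves only the $q$ model parameters.

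\section{Concluding remarks}

Under independent selection, a relative bias $b\le L/2$ buys at most a fraction $b$ of the standard error, whatever weighting method produced it. For calibration, the bias can be avoided by an explicit algorithm, up to the order of $p$ at which range-restricted calibration itself becomes infeasible.

The results concern the bias created by weighting. They do not protect against a misspecified selection model, and exact unbiasedness is not claimed when $\phi$ is estimated. The weights in Section 4 are randomized, the constants in Theorem~\ref{thm2} are not optimized, and numerical performance has not been studied. It remains open whether the sharp bound of Theorem~\ref{thm1} can be attained in polynomial time for an arbitrary rule.

\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm1}}

Take any constants $0\le k_i\le\gamma L$. We show by induction on $i$ that $W_j^i=0$ when $j\notin S$, and that for $j\in S$,
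\begin{equation}
\pi_jW_j^i\in[L,H]\quad(j>i),\qquad\pi_jW_j^i\in[L-k_j/\gamma,\,H]\quad(j\le i).\label{ind}
\end{equation}
This holds for $i=0$. If it holds for $i-1$, then (\ref{dep}) gives $E_i(W_i^{i-1})\ge\gamma L$. Hence
\[
0\le s_i\le k_i/(\gamma L)\le1,
\]
and $s_i$ does not depend on $\delta_i$.

By the definition of $s_i$, the $i$th coordinate of (\ref{sweep}) is $W_i^i=(1-s_i)W_i^{i-1}$. It vanishes when $i\notin S$ and otherwise satisfies (\ref{ind}). For $j\ne i$, $W_j^i$ is a convex combination of values of $W_j^{i-1}$ at samples with the same $\delta_j$. It therefore keeps its range and vanishes when $j\notin S$. This completes the induction.

Since $s_i$ does not depend on $\delta_i$, applying $E_i$ to (\ref{sweep}) shows that $E\bW^i=E\bW^{i-1}-k_i\mathbf 1_i$. The centered vectors $\mathbf X^i=\bW^i-E\bW^i$ thus satisfy
\[
\mathbf X^i=(1-s_i)\mathbf X^{i-1}+s_iE_i\mathbf X^{i-1}.
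\]
For convex $\Psi$, convexity and Jensen's inequality give
\[
E_i\Psi(\mathbf X^i)\le(1-s_i)E_i\Psi(\mathbf X^{i-1})+s_i\Psi(E_i\mathbf X^{i-1})\le E_i\Psi(\mathbf X^{i-1}).
\]
Consequently,
\begin{equation}
E(W_i^N)=E(w_i)-k_i,\qquad E\Psi(\bW^N-E\bW^N)\le E\Psi(\bw-E\bw).\label{key}
\end{equation}

For (a), the chosen $k_i$ lie in $[0,2b]\subset[0,\gamma L]$, and $E(W_i^N)=1-b$. Divide by $1-b$ and use (\ref{ind}) and (\ref{key}). Taking $\Psi(\mathbf v)=(\mathbf v'\mathbf y/N)^2$ gives (\ref{mse}).

For (b), take $k_i=\gamma L$ and use the rule $(\bw-\bW^N)/(\gamma L)$. It is unbiased by (\ref{key}). The variance bound follows from (\ref{key}) and Minkowski's inequality.

For (c), let $N=2$, $\pi_1\in(0,1)$ and $\pi_2=1$. Define
\[
w_1=(1-b)\frac{\delta_1}{\pi_1},\qquad w_2=L+(1+b-L)\frac{\delta_1}{\pi_1}.
\]
The means are $1-b$ and $1+b$, and the lower range limit is $L$. By the Cauchy--Schwarz inequality, every unbiased rule has
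\[
\Var(w_1^*)\ge\pi_1^{-1}-1=\Var(w_1)/(1-b)^2.
\]
This proves the first assertion, with $\mathbf y=(1,0)'$.

Next take $y_1=(1+b-L)/(1-b)$ and $y_2=-1$. Then $\bw'\mathbf y=-L$ is constant. An unbiased rule satisfying (\ref{mse}) with a finite constant must therefore give $y_1+y_2$ in both samples. When $\delta_1=0$, this forces $w_2^*=1-y_1=(L-2b)/(1-b)$. \qed

\medskip
For the thinning statement in Section 3, note that for $i\in S$,
\[
\pi_iE\{w_i^*(S')\mid S\}=E\{\underline\pi_iw_i^*(S')\mid S,\ i\in S'\}.
\]
This gives the range. Unbiasedness follows by iterated expectation, and (\ref{cx}) by Jensen's inequality.

\subsection*{B. Proof of Theorem \ref{thm2}}

The method is invariant under nonsingular linear transformations of $\bx_i$, so we take $\Sigma=I$. Then $\|\bz_i\|^2\le h$ and
\[
p=\sum_U\pi_i(1-\pi_i)\|\bz_i\|^2\le nh.
\]
We analyze the first run. The second has the same distribution.

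\paragraph{Part (a).}
Set $\tau_j=\infty$ for $j\notin S$. Given $A$, the units outside $A$ are independent, and $j\in B$ with probability $(\pi_j/2)/(1-\pi_j/2)=1/(2o_j+1)$. Hence
\[
P(\tau_j\le t\mid A)=\frac{t}{o_j+t}\qquad(j\notin A,\ 0\le t\le1/2),
\]
and $\tau_j$ has hazard $1/(o_j+t)$. In the filtration generated by $A$ and these arrivals,
\[
M_j(t)=(o_j+\tau_j)1(\tau_j\le t)-\min(t,\tau_j)=o_j1(\tau_j\le t)-t1(\tau_j>t)
\]
is a martingale. Comparison with (\ref{R}) gives $\bR(t)=\sum_{j\notin A}\bx_jM_j(t)$.

The integrand in (\ref{update}), including the indicators of $i\in A_t$ and of (\ref{guard}), is left-continuous and adapted. It takes finitely many values. Thus $u_i$ is a martingale and $E\{u_i(1/2)\mid A\}=0$ for $i\in A$. With the same conclusion for $B$, this gives $E(w_i)=1$.

A jump of $\bR$ has the form $(o_j+t)\bx_j$, where $o_j+t\le1/\pi_j$. By (\ref{guard}) and the Cauchy--Schwarz inequality, each jump of $u_i$ is at most $\varepsilon/2$ in absolute value. The freezing rule then gives $|u_i|\le\varepsilon$. Since
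\[
w_i=1+o_i\{1+u_i(1/2)\},\qquad\pi_iw_i-1=(1-\pi_i)u_i(1/2),
\]
part (a) follows.

\paragraph{Tools.}
We use four standard inequalities. Suprema over $\lambda$ are over the unit sphere, and the constants $c$, $C$ may change from line to line.
\begin{enumerate}
\item[(T1)] Let $M$ be a martingale starting at zero, with jumps bounded by $K$ in absolute value and predictable variation at most $v$. Then $P(\sup_tM(t)\ge x)\le\exp\{-x^2/(2v+2Kx)\}$ (van de Geer, 1995).
\item[(T2)] Let $G$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $h$, with $EG=I/2$. Then $P(G\not\succeq I/4)\le p\exp\{-1/(16h)\}$ (Tropp, 2012).
\item[(T3)] If $\varphi_i(0)=0$ and $\varphi_i$ is $\ell_i$-Lipschitz, then
\[
E\sup_\lambda\Big|\sum_U\{1(i\in A)-\pi_i/2\}\varphi_i(\bz_i'\lambda)\Big|^2\le8h\sum_U\pi_i\ell_i^2.
\]
Indeed, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the left side by $16E\|\sum_A\sigma_i\ell_i\bz_i\|^2$, with independent random signs $\sigma_i$.
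\item[(T4)] Let $Z$ be the supremum of a countable family of sums $\sum_if_i(X_i)$, where the $X_i$ are independent and the summands are centered and bounded by one. If every sum has variance at most $v$, then $P(Z\ge EZ+x)\le\exp\{-x^2/(2v+4EZ+3x)\}$ (Klein and Rio, 2005).
\end{enumerate}

\paragraph{Part (b).}
Put $a=1/4$ in the first case and $a=\rho\kappa/8$ in the second. Let $\chi_t=1(G_t\succeq aI)$, which is predictable and nonincreasing. For $c$ small, $h/a\le\varepsilon/2$, so $\chi_t=1$ implies (\ref{guard}). Let $\mathcal G$ be the event that $\chi_{1/2}=1$ in both runs.

Since $o_i\bx_i=(1-\pi_i)\bz_i$, equation (\ref{update}) gives $\sum_Ao_i\bx_i\,du_i=-d\bR$ on $\mathcal G$. Also,
\[
\bR(1/2)=\sum_Bo_j\bx_j-\tfrac12\sum_{U\setminus S}\bx_j.
\]
The terminal values of $\bR$ in the two runs add to $\sum_S\bx_i/\pi_i-\bT$. Hence (\ref{cal}) holds on $\mathcal G$.

To bound $P(\mathcal G^c)$, define
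\[
\tilde u_i(t)=\int_0^t\chi_s\,du_i(s),\qquad F=\{i\in A:\sup_t|\tilde u_i(t)|\ge\varepsilon/2\}.
\]
The processes $\tilde u_i$ and $u_i$ agree up to and including the last time at which $\chi_t=1$. Therefore $A\setminus A_t\subset F$ whenever $\chi_t=1$, and
\begin{equation}
\chi_{1/2}=0\quad\text{implies}\quad G(A\setminus F)\not\succeq aI.\label{fail}
\end{equation}
The predictable variation of $\bR$ satisfies
\begin{equation}
d\langle\bR\rangle_t=\sum_{j\notin A:\,\tau_j\ge t}(o_j+t)\bx_j\bx_j'\,dt\preceq\rho^{-1}I\,dt.\label{qv}
\end{equation}
Thus $\tilde u_i$ has predictable variation at most $Ch$ and jumps at most $h/a$. By (T1),
\begin{equation}
P(i\in F\mid A)\le\alpha:=2\exp(-c\varepsilon^2/h).\label{freeze}
\end{equation}
Since $EG(A)=I/2$, we obtain from (\ref{fail}), (\ref{freeze}) and (T2) that
\[
P(\chi_{1/2}=0)\le p\exp\{-1/(16h)\}+n\alpha/2.
\]
As $p\le n$, this proves the first case.

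Now assume (\ref{sb}). Let $\varphi(v)=\min(nv^2,1)$, which is $2\sqrt n$-Lipschitz, and put
\[
Z=\sup_\lambda\sum_U\{\pi_i/2-1(i\in A)\}\varphi(\bz_i'\lambda).
\]
By (T3), $EZ\le n\sqrt{32h}\le\kappa n/8$ for $c$ small. By (T4), applied on a countable dense set of $\lambda$ with $v=n/2$, we have $P(Z>\kappa n/4)\le e^{-cn}$. If $Z\le\kappa n/4$ and $|F|\le\kappa n/8$, then for every unit vector $\lambda$,
\[
\lambda'G(A\setminus F)\lambda\ge\frac\rho n\sum_{A\setminus F}\varphi(\bz_i'\lambda)
\ge\rho\Big(\frac\kappa2-\frac\kappa4-\frac\kappa8\Big)=a.
\]
By (\ref{fail}), it remains to bound $P(|F|>\kappa n/8)$.

Write $d\tilde\bu=-\Lambda_t\,d\bR$, where the $i$th row of $\Lambda_t$ is $\chi_t1(i\in A_t)\bz_i'G_t^{-1}$. Then $\Lambda_t'\Lambda_t\preceq(\rho a)^{-1}I$. With (\ref{qv}), this gives
\[
d\langle\tilde\bu\rangle_t\preceq CI\,dt,\qquad
\tr\langle\tilde\bu\rangle_{1/2}\le Cp,\qquad\|\Delta\tilde\bu\|^2\le Ch.
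\]
Put $r_0^2=\kappa\varepsilon^2n/32$. Since $p\le nh\le c\varepsilon^2n$, we may assume that $r_0^2\ge p\ge1$ and $\tr\langle\tilde\bu\rangle_{1/2}\le r_0^2/2$.

Stop the martingale $Q=\|\tilde\bu\|^2-\tr\langle\tilde\bu\rangle$ the first time that $\|\tilde\bu\|\ge r_0$. It is the compensated sum of the jumps
\[
2\tilde\bu(t-)'\Delta\tilde\bu(t)+\|\Delta\tilde\bu(t)\|^2.
\]
These are bounded by $Cr_0$, and $\langle Q\rangle\le C(r_0^2+hp)\le Cr_0^2$. If $|F|>\kappa n/8$, then $\|\tilde\bu(1/2)\|\ge r_0$, so $Q$ reaches $r_0^2/2$. By (T1), this has probability at most
\[
\exp\{-cr_0^4/(r_0^2+r_0^3)\}\le\exp(-c\varepsilon\sqrt n).
\]
This proves the second case.

\paragraph{Part (c).}
Put $f_i=o_ie_i$. Then
\begin{equation}
\sum_U\pi_if_i\bz_i=\mathbf 0,\qquad\sum_U\pi_if_i^2\le V.\label{orth}
\end{equation}
On $\mathcal G$, calibration allows us to replace $y_i$ by $e_i$ in the estimation error. This gives (\ref{lin}) with $D=D_A+D_B$, where $D_A=\sum_Af_i\tilde u_i(1/2)$ and $D_B$ is its analogue. If $V=0$, then $D=0$. Assume $V>0$.

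Let $\mathbf m_t=\sum_{A_t}f_i\bz_i$. Since $D_A=-\int\chi_t\mathbf m_t'G_t^{-1}d\bR$, the martingale isometry and (\ref{qv}) give
\begin{equation}
E(D_A^2)\le CE\sup_t\chi_t\|\mathbf m_t\|^2
\le CE\|\mathbf m_0\|^2+CE\Big(\sup_\lambda\sum_F|f_i||\bz_i'\lambda|\Big)^2.\label{DA}
\end{equation}
By (\ref{orth}) and independence, $E\|\mathbf m_0\|^2\le hV$.

For the last term, let $J=\{i:f_i^2\le V\}$. Units outside $J$ contribute at most $\sqrt h\sum_{A\setminus J}|f_i|$ to the supremum. The second moment of this quantity is at most
\[
h\Big\{\sum_U\pi_if_i^2+\Big(V^{-1/2}\sum_U\pi_if_i^2\Big)^2\Big\}\le2hV.
\]
For units in $J$, fix $\omega>0$ and use
\[
|f_i||v|\le\omega f_i^2+\varphi_i(v),\qquad\varphi_i(v)=|f_i|(|v|-\omega|f_i|)_+.
\]
Here $\varphi_i$ is $|f_i|$-Lipschitz and $0\le\varphi_i(v)\le v^2/(4\omega)$. Since $\sum_U\pi_i(\bz_i'\lambda)^2\le1/\rho$, (T3) gives
\[
E\Big\{\sup_\lambda\sum_A\varphi_i(\bz_i'\lambda)\Big\}^2\le C(\omega^{-2}+hV).
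\]
Finally, using $F\subset A$ and conditioning on $A$ in (\ref{freeze}),
\[
E\Big(\sum_{F\cap J}f_i^2\Big)^2\le E\Big(\sum_{A\cap J}f_i^2\sum_{F\cap J}f_i^2\Big)
\le\alpha E\Big(\sum_{A\cap J}f_i^2\Big)^2\le2\alpha V^2.
\]
Thus (\ref{DA}) is at most $C(hV+\omega^{-2}+\omega^2\alpha V^2)$. Take $\omega^2=\varepsilon^2/(hV)$ and note that $\alpha\le Ch^2/\varepsilon^4$. This gives $E(D^2)\le C\varepsilon^{-2}hV$.

By part (a), $N|\hat\theta-\theta|\le(2|S|+n)\max_i|y_i|/\pi_i$ in every sample. Also $E|S|^4\le Cn^4$, since $n\ge1$. The Cauchy--Schwarz inequality on $\mathcal G^c$ and (\ref{lin}) on $\mathcal G$ now give (\ref{var}). \qed

\subsection*{C. Proof of Proposition \ref{prop1}}

Take $\Sigma=I$ and let $\br=\sum_U(\delta_i/\pi_i-1)\bx_i$. Then $E\|\br\|^2=p$. The diagonal and off-diagonal parts of $\|\br\|^2$ are uncorrelated, with variances at most $hp$ and $2p$. Hence $P(\|\br\|^2<p/2)\le12/p$. Conditioning on $\delta_i=1$ gives
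\[
E\sum_S(\bz_i'\br)^2\le\sum_U\pi_i(\|\bz_i\|^2+\|\bz_i\|^4)\le2p/\rho.
\]
Calibrated weights satisfy $\br=-\sum_S(\pi_iw_i-1)\bz_i$, so
\[
\|\br\|^4\le\sum_S(\pi_iw_i-1)^2\sum_S(\bz_i'\br)^2.
\]
If the first factor is at most $tp$ and $\|\br\|^2\ge p/2$, the second is at least $p/(4t)$. By Markov's inequality, this has probability at most $8t/\rho$. \qed

\subsection*{D. Proof of Proposition \ref{prop2}}

By (\ref{update}) and (\ref{final}), $N(\hat\theta-\theta)=Y_A+Y_B$ in every sample, where
\[
Y_A=\sum_{j\notin A}\int_0^{1/2}\{y_j-\bx_j'\hat\beta(t)\}\,dM_j(t)
\]
and $Y_B$ comes from the second run. The second moment of each term equals the expected sum of its squared jumps. Hence $E(\hat V_+)=2E(Y_A^2+Y_B^2)\ge E(Y_A+Y_B)^2$.

For the second assertion, (\ref{lin}) and the Lindeberg theorem show that $N(\hat\theta-\theta)/V^{1/2}$ is asymptotically standard normal. With $\Sigma=I$ and $\mathbf m=\sum_Sf_i\bz_i$, we have on $\mathcal G$
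\[
\hat V=\sum_S\frac{1-\pi_i}{\pi_i^2}e_i^2-\mathbf m'G(S)^{-1}\mathbf m.
\]
The first term has mean $V$ and variance at most $V\max_ie_i^2/\pi_i^2=o(V^2)$. The second is $O_p(hV)$, because $E\|\mathbf m\|^2\le hV$ and $G(S)\succeq aI$ on $\mathcal G$. Thus $\hat V/V\to1$ in probability. \qed

\subsection*{E. Proof of Theorem \ref{thm3}}

Generate the labels and times from one set of uniform variables, independent of $S$. Let $P_\phi$ denote selection with probabilities $\pi_i(\phi)$ from the same fixed population. Fix $K\ge1$, and consider nonrandom $\phi$ with $\|\phi-\phi_0\|\le Kn^{-1/2}$. Constants $C$ below may depend on $K$ and $\varepsilon$.

By (C1) and (C2), the ratios $\pi_i(\phi)/\pi_i$ and $o_i(\phi)/o_i$ are $1+O(n^{-1/2})$, uniformly in $i$ and $\phi$. For large $n$, Theorem~\ref{thm2} therefore applies under $P_\phi$, with $\rho/2$, $\kappa/2$ and leverage at most $2h$. Also $V(\phi)\le\sum_Uo_i(\phi)e_i^2\le2V$.

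Let $\mathbf d=\beta(\phi)-\beta$. The normal equations give $\Sigma(\phi)\mathbf d=\sum_U\{o_i(\phi)-o_i\}\bx_ie_i$. By the Cauchy--Schwarz inequality,
\[
\mathbf d'\Sigma(\phi)\mathbf d\le\sum_U\frac{\{o_i(\phi)-o_i\}^2}{o_i(\phi)}e_i^2\le\frac{CV}{n}\le ChV.
\]
The left side is the $P_\phi$-second moment of the change in (\ref{lin}) when $e_i(\phi)$ is replaced by $e_i$. Hence, on the calibration event $\mathcal G_\phi$, the estimator computed at $\phi$ satisfies
\[
N(\hat\theta_\phi-\theta)=\sum_U\Big\{\frac{\delta_i}{\pi_i(\phi)}-1\Big\}e_i+D_\phi,\qquad E_\phi(D_\phi^2)\le ChV.
\]
To return to $P_{\phi_0}$, note that
\[
E_\phi\Big(\frac{dP_{\phi_0}}{dP_\phi}\Big)^2
=\prod_U\Big[1+\frac{\{\pi_i-\pi_i(\phi)\}^2}{\pi_i(\phi)\{1-\pi_i(\phi)\}}\Big]\le C.
\]
The Cauchy--Schwarz inequality gives
\[
E_{\phi_0}|D_\phi|\le C(hV)^{1/2},\qquad P_{\phi_0}(\mathcal G_\phi^c)\le C\exp(-c\varepsilon\sqrt n).
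\]
There are at most $Cd_n^{-q}\le Cn^{q/2}$ lattice points in the ball under consideration. Sum both bounds over these points, and use (C3) to let $K$ be large. It follows that $\mathcal G_{\tilde\phi}$ has probability tending to one and that $D_{\tilde\phi}=O_p\{d_n^{-q}(hV)^{1/2}\}$.

Finally,
\[
E_{\phi_0}\sum_S|e_i|/\pi_i=\sum_U|e_i|\le(nV/\rho)^{1/2}.
\]
By (C1), replacing $\tilde\phi$ by $\hat\phi$ in the leading term changes it by $O_p(d_nV^{1/2})$. This proves (\ref{est}). Replacing $\hat\phi$ by $\phi_0$ changes it by $O_p(V^{1/2})$, and at $\phi_0$ it has mean zero and variance $V$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ai, C., O. Linton, and Z. Zhang (2020). A simple and efficient estimation method for models with nonignorable missing data. \emph{Statistica Sinica} 30. arXiv:1801.04202.

Chang, J., S. X. Chen, and X. Chen (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. \emph{Journal of Econometrics} 185, 283--304.

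Chauvet, G. and C. Goga (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. \emph{Journal of Statistical Planning and Inference} 217, 177--187.

Chen, J., R. R. Sitter, and C. Wu (2002). Using empirical likelihood methods to obtain range restricted weights in regression estimators for surveys. \emph{Biometrika} 89, 230--237.

Deville, J.-C. and C.-E. S\"arndal (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association} 87, 376--382.

Deville, J.-C. and Y. Till\'e (2004). Efficient balanced sampling: The cube method. \emph{Biometrika} 91, 893--912.

Hartley, H. O. and A. Ross (1954). Unbiased ratio estimators. \emph{Nature} 174, 270--271.

Kim, J. K. and K. Morikawa (2022). An empirical likelihood approach to reduce selection bias in voluntary samples. arXiv preprint.

Klein, T. and E. Rio (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability} 33, 1060--1077.

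Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Lee, D., K. Morikawa, and J. K. Kim (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.

Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.

Lovett, S. and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing} 44, 1573--1582.

Lu, X., F. Yang, and Y. Wang (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. \emph{Annals of Statistics} 53.

Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. \emph{Journal of the American Statistical Association} 54, 594--612.

Midzuno, H. (1952). On the sampling system with probability proportionate to sum of sizes. \emph{Annals of the Institute of Statistical Mathematics} 3, 99--107.

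Qin, J., D. Leung, and J. Shao (2002). Estimation with survey data under nonignorable nonresponse or informative sampling. \emph{Journal of the American Statistical Association} 97, 193--200.

Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. \emph{Journal of the American Statistical Association} 51, 269--284.

Rao, J. N. K. (1994). Estimating totals and distribution functions using auxiliary information at the estimation stage. \emph{Journal of Official Statistics} 10, 153--165.

Sanguiao Sande, L. and L.-C. Zhang (2021). Design-unbiased statistical learning in survey sampling. \emph{Sankhy\=a A} 83, 714--744.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Annals of Statistics} 23, 1779--1801.

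van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, Z., S. Yang, and J. K. Kim (2023). Multiple bias-calibration for adjusting selection bias of non-probability samples using data integration. arXiv:2307.11651.
\par}

\end{document}
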